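# Lower Bounds for Learning and Testing Pseudo-Boolean Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that learning monotone submodular functions $f:\{0,1\}^n\to\{0,\dots,k\}$ to constant error under the uniform distribution requires $2^{\Omega(k^{5/7})}$ membership queries. Raskhodnikova and Yaroslavtsev (SODA '13) gave a learner for this class with running time $\mathrm{poly}(n)\cdot k^{O(k\log k)}$. Later work implies that the optimal power of $k$ in the exponent lies between $2/3$ and $4/5$. We show that it lies between $5/7$ and $3/4$. For all $k\ge n^{7/6}$ our bounds match, and the query complexity is $2^{\tilde\Theta(\min\{n,\ n^{1/4}\sqrt k\})}$.

We also show that testing submodularity of functions with range $\{0,\dots,k\}$ requires $2^{\Omega(k^{1/4})}$ queries for a constant proximity parameter. Hence polynomially many queries suffice only for polylogarithmic ranges. This answers a question of Palit and Yoshida (2026).

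## 1 Introduction

We ask how efficiently submodular functions with a small integer range can be learned and tested. A function $f:2^{[n]}\to\mathbb R$ is *submodular* if it satisfies either of two equivalent conditions:

1. $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$.
2. Every *square* has nonnegative *slack*: $f(S+i)+f(S+j)-f(S)-f(S+i+j)\ge0$ for all distinct $i,j\notin S$.

It is *supermodular* if $-f$ is submodular. We identify sets with their indicator vectors and write $\mathrm{dist}(f,h)=\Pr_S[f(S)\ne h(S)]$ for uniform $S$.

Raskhodnikova and Yaroslavtsev [RY13] represented submodular functions with range $\{0,\dots,k\}$ by pseudo-Boolean DNFs of width $2k$. From this they derived a learner and a tester whose complexity, for constant error, is $\mathrm{poly}(n)\cdot k^{O(k\log k)}$. We give limits on improving their representation, their learner and their tester. Throughout, let
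$$d=d(n,k,\epsilon)=\min\{n,\ n^{1/4}\sqrt{k/\epsilon}\}.$$

**Structural result.** Our main construction is a family of integer-valued submodular functions that have no short approximate description of any kind.

**Theorem 1.1.** *There are constants $c,\epsilon_0>0$ such that the following holds for all large $n$, all $0<\epsilon\le\epsilon_0$ and all $k\ge\max\{\epsilon^{1/3}n^{7/6},\ n\log n\}$. There is a distribution on monotone submodular functions $f:2^{[n]}\to\{0,\dots,\min(k,n^2)\}$ such that, for every function $h$,*
$$\Pr_f[\mathrm{dist}(f,h)\le\epsilon]\le\exp(-2^{cd}).$$

For example, take constant $\epsilon$ and $n=\lfloor k^{6/7}\rfloor$. By counting, pseudo-Boolean DNFs of any width need $2^{\Omega(k^{5/7})}$ terms even to approximate these functions.

A standard way to store information in a submodular function is to perturb a concave function of $|S|$ at its breakpoint [FKV13]. We apply this perturbation to the *hyperedges* contained in $S$, separately for each color of a random colored hypergraph. A typical $S$ is then at the breakpoint of some color, and its value reveals a bit that only exponentially few other sets share.

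The resulting function has exponentially large range, because large sets contain too many hyperedges. We must reduce the range without losing integrality, and rounding does not preserve submodularity. We use Lovász's monotonization [Lov83], but minimize only over supersets of bounded size. Those supersets are not closed under union. The key step is to show that the particular unions needed for submodularity still obey the size bound.

**Learning.** Let $Q(n,k,\epsilon)$ be the least number of membership queries that a randomized algorithm needs to output, with probability at least $2/3$, a hypothesis within distance $\epsilon$ of any given submodular $f:2^{[n]}\to\{0,\dots,k\}$.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1,*
$$2^{\Omega(d)}\le Q(n,k,\epsilon)\le2^{O(d\log^2n)}.$$
*The lower bound holds for monotone functions. The upper bound holds for all $n\ge2$, $k\ge1$ and $\epsilon\le1/2$, and it also bounds the running time.*

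**Corollary 1.3.** *For large $k$, $n\ge k$ and $(\log^4k)/\sqrt k\le\epsilon\le\epsilon_0$,*
$$2^{\Omega(k^{5/7}/\epsilon^{4/7})}\le Q(n,k,\epsilon)\le\mathrm{poly}(n)+2^{\tilde O(k^{3/4}/\epsilon^{1/2})}.$$

We do not close the gap between $5/7$ and $3/4$. For constant $\epsilon$, it comes entirely from the regime $k<n^{7/6}$.

**Testing submodularity.** An $\epsilon$-tester accepts submodular functions and rejects functions at distance at least $\epsilon$ from every real-valued submodular function, each with probability at least $2/3$.

**Theorem 1.4.** *For every sufficiently small constant $\epsilon>0$, $\epsilon$-testing functions $f:2^{[n]}\to\{0,\dots,k\}$ requires $2^{\Omega(\min\{k^{1/4},\sqrt n\})}$ queries, even with adaptivity and two-sided error. It can be done with $\mathrm{poly}(n,k)+2^{\tilde O(\sqrt k)}$ queries.*

The tester of [RY13] makes $\mathrm{poly}(n)$ queries for $k$ up to about $\log^{1/2}n$. By Theorem 1.4, this threshold can be raised to $\log^{2-o(1)}n$, but not beyond $O(\log^4n)$.

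### 1.1 Related work

**Lower bounds for learning.** The closest construction is the middle-layer embedding of Feldman, Kothari and Vondrák [FKV13]. For $[0,1]$-valued functions, it gives lower bounds of $2^{\Omega(\alpha^{-2/3})}$ for $\ell_1$-error $\alpha$ and $2^{\Omega(\alpha^{-4/5})}$ for $\ell_2$-error $\alpha$ [FV15]. These hard functions disagree only on a vanishing fraction of the domain. Summing $\sqrt m$ independent copies, each on $m$ variables, makes the disagreement constant and gives $2^{\Omega(k^{2/3})}$ in our setting. We know of no better previous bound for this class.

Our hypergraph is a colored version of Talagrand's random DNF [Tal96]. Balcan and Harvey [BH11] combined random set systems with truncation to prove lower bounds under non-uniform distributions.

**Learning algorithms.** The dependence on $k$ in [RY13] was improved to $2^{O(k)}$ in [FKV13]. The $\ell_2$ learner of Feldman and Vondrák [FV15] implies $2^{\tilde O(k^{4/5})}$ for constant $\epsilon$. Our upper bound combines their use of second derivatives with a second-order version of the smoothing argument in [FKV17]. We also use their junta theorem [FV16].

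**Property testing.** Seshadhri and Vondrák [SV14] gave an $\epsilon$-tester for real-valued functions with $(1/\epsilon)^{O(\sqrt n\log n)}$ queries. Palit and Yoshida [PY26] proved a $2^{\Omega(\sqrt n)}$ lower bound using functions with superpolynomially many values. They asked whether polynomial ranges can be tested with polynomially many queries.

Our testing lower bound adapts their construction and their distance argument. We replace their $n$-bit masks by single bits and confine the random labels to the middle layers. This reduces the range to $O(n^2)$.

## 2 Constructing submodular functions from random hypergraphs

This section proves Theorem 1.1. We first choose a hypergraph, then build the functions, and finally set the parameters.

Let $\ell_0$ be a large even constant. Fix an even *edge size* $\ell\ge\ell_0$, a *number of colors* $t$ and an integer *threshold* $b$ with
$$\ell^2\le t\le\sqrt b. \tag{1}$$
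Until the last proof of this section, let
$$n=b\ell^2,\qquad u=b\ell,\qquad K=e^9,\qquad M=\lceil24Kt/\ell+6\log_2n\rceil .$$

A *colored hypergraph* consists of $t$ families $H_1,\dots,H_t$ of $\ell$-subsets of $[n]$, called edges. Let $H_j(Z)$ be the family of edges of $H_j$ contained in $Z$, and let $e(Z)=\sum_j|H_j(Z)|$.

**Definition 2.1.** A set $Z$ is *small* if $|Z|\le n/2+3u$. A set $S$ is *good* if:

1. $\big||S|-n/2\big|\le\sqrt n$;
2. $e(Z)-e(S)\le\frac M2|Z\setminus S|$ for every small $Z\supseteq S$;
3. exactly one color $j$ has $|H_j(S)|=b$, and the edges in $H_j(S)$ cover at least $u/2$ elements.

The *label* of a good set $S$ is the pair $(j,H_j(S))$.

**Lemma 2.2.** *There is an absolute constant $c_1>0$ for which some colored hypergraph has both of these properties:*

*(a) $e(Z)\le Mu/2$ for every small $Z$;*

*(b) at least a $4c_1t/\sqrt b$ fraction of all sets are good.*

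*Proof.* Put each $\ell$-set into each $H_j$ independently with probability $p=b/\binom{n/2}{\ell}$. A set of size $n/2+x$ contains, in expectation,
$$b\prod_{i=0}^{\ell-1}\Big(1+\frac{x}{n/2-i}\Big) \tag{2}$$
edges of each color. For $x=3u$ this is at most $b\exp(9u\ell/n)=Kb$, so the same bound holds for every small set. We use the Chernoff bound $\Pr[X\ge R]\le2^{-R}$, valid for a sum $X$ of independent indicators and $R\ge6\,\mathbb EX$.

For small $Z$, we have $\mathbb E\,e(Z)\le Ktb$. Also $Mu/2\ge6Ktb\ge2n$, because $tb\ge n$ by (1). A union bound shows that (a) fails with probability at most $2^{-n}$.

By Chebyshev's inequality, at least $3/4$ of all sets satisfy condition 1. Fix such a set $S$.

*Condition 2.* Let $Z\supseteq S$ be small, and let $x=|Z\setminus S|\ge1$. With $s=n/2+3u$,
$$\mathbb E[e(Z)-e(S)]\le xtp\binom{s-1}{\ell-1}=xt\,\frac\ell s\,p\binom s\ell\le\frac{2Kxt}{\ell}.$$
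So $Z$ violates the condition with probability at most $2^{-Mx/2}\le n^{-3x}$. For each $x$ there are at most $n^x$ sets $Z$. Hence condition 2 fails with probability at most $2/n^2$.

*Condition 3.* The counts $|H_j(S)|$ are independent binomials. By (2), their common mean is $\mu=b(1+O(\ell/\sqrt n))=b+O(\sqrt b)$. Each is within total variation distance $\mu p=O(n^{-2})$ of a Poisson variable with mean $\mu$. By Stirling's formula,
$$e^{-\mu}\frac{\mu^b}{b!}=\Theta(b^{-1/2})\exp\Big(b-\mu+b\ln\frac\mu b\Big)=\Theta(b^{-1/2}).$$
Since $t\le\sqrt b$, exactly one count equals $b$ with probability $\Omega(t/\sqrt b)$.

Condition on this event and on the color $j$. Then $H_j(S)$ is a uniformly random family of $b$ distinct $\ell$-subsets of $S$. The expected sum of the sizes of their pairwise intersections is at most $\binom b2\ell^2/|S|\le3b/2$. By Markov's inequality, this sum exceeds $u/2$ with probability at most $3/\ell\le1/2$. Otherwise the edges cover at least $b\ell-u/2=u/2$ elements.

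Thus the expected fraction of good sets, counted as zero when (a) fails, is at least
$$\Omega(t/\sqrt b)-2n^{-2}-2^{-n}=\Omega(t/\sqrt b).$$
Some hypergraph attains this expectation. ∎

Fix such a hypergraph. Let $\sigma$ assign a bit $\sigma(j,E)$ to every color $j$ and every family $E\subseteq H_j$ of size $b$. Define
$$\nu_j(E)=\begin{cases}0&|E|<b,\\ \sigma(j,E)&|E|=b,\\ 2(|E|-b)&|E|>b,\end{cases}\qquad \nu(Z)=\sum_{j=1}^t\nu_j(H_j(Z)),\qquad F(Z)=M|Z|-\nu(Z).$$

**Proposition 2.3.** *The function $F$ is submodular, and $0\le\nu(Z)-\nu(S)\le2(e(Z)-e(S))$ whenever $S\subseteq Z$. In particular, $0\le\nu(Z)\le Mu$ for small $Z$.*

*Proof.* Adding an edge to $E$ increases $\nu_j$:

- by $0$ if $|E|\le b-2$;
- by $0$ or $1$ if $|E|=b-1$;
- by $1$ or $2$ if $|E|=b$;
- by $2$ if $|E|>b$.

Together with $\nu(\emptyset)=0$ and Lemma 2.2(a), this gives the inequalities. It also shows that $\nu_j$ is monotone and supermodular. Since $H_j(Z\cap W)=H_j(Z)\cap H_j(W)$ and $H_j(Z\cup W)\supseteq H_j(Z)\cup H_j(W)$, the function $\nu$ is supermodular. ∎

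We now reduce the range. Let $T=M(n/2+u)$ and
$$f_\sigma(S)=\min\big(\{T\}\cup\{F(Z):Z\supseteq S,\ Z\text{ small}\}\big).$$

**Lemma 2.4 (Truncation).** *For every $\sigma$, the function $f_\sigma+Mu$ is monotone and submodular, with values in $\{0,\dots,Mn\}$. Moreover, $f_\sigma(S)=F(S)$ for every good $S$.*

*Proof.* Write $f=f_\sigma$. Monotonicity and integrality follow from the definition. The range bound follows from $-Mu\le f\le T$.

Suppose that $f(S)<T$, and let $Z$ attain the minimum. Then $S$ is small too, so $F(Z)\le F(S)\le M|S|$. Also $F(Z)<T$. Since $F(Z)\ge M|Z|-Mu$, these two inequalities give
$$|Z\setminus S|\le u\qquad\text{and}\qquad|Z|\le n/2+2u-1. \tag{3}$$

Now consider a square at $S$ in directions $i,j$. If $f(S+i)=T$, then $f(S+i+j)=T$, and the slack is $f(S+j)-f(S)\ge0$. The case $f(S+j)=T$ is symmetric.

Otherwise, let $Z$ and $W$ attain the minima for $S+i$ and $S+j$. Applying (3) to both,
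$$|Z\cup W|\le|Z|+|W\setminus S|\le(n/2+2u-1)+(u+1).$$
So $Z\cup W$ is small, as is $Z\cap W$. Therefore
$$f(S+i)+f(S+j)=F(Z)+F(W)\ge F(Z\cup W)+F(Z\cap W)\ge f(S+i+j)+f(S).$$

Finally, let $S$ be good. Then $S$ is small and $F(S)\le M(n/2+\sqrt n)\le T$. Condition 2 and Proposition 2.3 give $F(Z)\ge F(S)$ for all small $Z\supseteq S$. ∎

**Lemma 2.5.** *For every function $h$ and uniformly random $\sigma$,*
$$\Pr_\sigma\big[\mathrm{dist}(f_\sigma,h)\le c_1t/\sqrt b\big]\le\exp(-2^{u/4}).$$

*Proof.* Let $w_L$ be the fraction of all sets that are good and have label $L$, and let $\eta=\sum_Lw_L\ge4c_1t/\sqrt b$. A set with label $(j,E)$ contains every edge of $E$, so $w_L\le2^{-u/2}$.

By Lemma 2.4 and condition 3, a good set $S$ with label $L$ has $f_\sigma(S)=a(S)-\sigma(L)$, where $a(S)$ does not depend on $\sigma$. Let $X_L$ be the contribution of these sets to $\mathrm{dist}(f_\sigma,h)$. The variables $X_L\in[0,w_L]$ are independent, and $\mathbb EX_L\ge w_L/2$. By Hoeffding's inequality,
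$$\Pr\Big[\sum_LX_L\le\eta/4\Big]\le\exp\Big(-\frac{\eta^2}{8\sum_Lw_L^2}\Big)\le\exp(-\eta2^{u/2}/8).$$
The lemma follows because $\eta=\Omega(n^{-1/2})$, $u\ge\sqrt n$, and $n\ge\ell_0^6$ is large. ∎

*Proof of Theorem 1.1.* Let $n,k,\epsilon$ be as in the theorem. Put $\lambda=n/d$, so that $\lambda^2=\max\{1,\epsilon n^{3/2}/k\}$. This identity and the assumption on $k$ give
$$\lambda\le\max\{1,\epsilon^{1/3}n^{1/6}\}\le k/n\qquad\text{and}\qquad\epsilon\sqrt n/\lambda^2\le k/n. \tag{4}$$
For a small constant $\gamma>0$, set
$$\ell=\ell_0\lceil\lambda\rceil,\qquad b=\lfloor\gamma n/\ell^2\rfloor,\qquad t=\max\{\ell^2,\lceil\epsilon\sqrt b/c_1\rceil\}.$$
If $\epsilon_0\le c_1/2$ is small enough in terms of $\gamma$ and $n$ is large, then (4) gives $\ell^6\le\gamma n/2$. Hence $b\ge\ell^4$, and (1) holds.

Use the functions $f_\sigma+Mu$ on $b\ell^2\le\gamma n$ of the variables, ignoring the others. By (4), their values are at most
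$$\gamma n\cdot O\big(\ell+\epsilon\sqrt n/\ell^2+\log n\big)=O(\gamma k),$$
where the implicit constant does not depend on $\gamma$. Choose $\gamma$ so that this is at most $k$. The left side is also at most $n^2$.

Finally, $c_1t/\sqrt b\ge\epsilon$ and $u=b\ell=\Omega(n/\lambda)=\Omega(d)$. Lemma 2.5 completes the proof. ∎

For constant $\epsilon$, the extreme choice is $t\approx\ell^2$ and $b\approx\ell^4$. It uses about $\ell^6$ variables, has range about $\ell^7$, and has $u\approx\ell^5$. This is the source of the exponent $5/7$.

## 3 Learning submodular functions

We first derive the lower bound in Theorem 1.2. We then prove the upper bound and Corollary 1.3.

*Proof of the lower bound in Theorem 1.2.* Draw $f$ from the distribution of Theorem 1.1. Fix the learner's random bits so that it succeeds with probability at least $2/3$ over $f$. If it makes $q$ queries, it has at most $(n^2+1)^q$ possible outputs. Hence $(n^2+1)^q\exp(-2^{cd})\ge2/3$. Since $d\ge n^{3/4}$, we get $q\ge2^{\Omega(d)}$. ∎

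Let $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$ and $\partial_{ij}=\partial_i\partial_j$. Norms refer to the uniform distribution.

**Lemma 3.1.** *Every submodular $f:2^{[n]}\to[0,k]$ satisfies $\sum_{i\ne j}\|\partial_{ij}f\|_1\le8k\sqrt n$.*

*Proof.* Let $a_s$ be the average of $f$ over sets of size $s$. Then $\delta_s=2a_s-a_{s-1}-a_{s+1}\ge0$ is the average slack of the squares whose bottom set has size $s-1$. Since $n(n-1)\binom{n-2}{s-1}=s(n-s)\binom ns$,
$$\sum_{i\ne j}\|\partial_{ij}f\|_1=4\sum_{s=1}^{n-1}2^{-n}\binom ns s(n-s)\delta_s\le\frac4{\sqrt n}\sum_{s=1}^{n-1}s(n-s)\delta_s .$$
Summing by parts, the last sum equals $2\sum_{s=1}^{n-1}a_s-(n-1)(a_0+a_n)\le2nk$. ∎

*Proof of the upper bound in Theorem 1.2.* If $d=n$, query every point. Otherwise $k/\epsilon\le n^{3/2}$.

Let $\chi_A$ be the Fourier characters, and let $T_\rho f=\sum_A\rho^{|A|}\hat f(A)\chi_A$. For $\rho\in[0,1]$, this operator does not increase the $\ell_1$ norm. We have
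$$\frac{\partial^2}{\partial\rho^2}T_\rho f=\frac14\sum_{i\ne j}\chi_{\{i,j\}}\,T_\rho\partial_{ij}f .$$
By Lemma 3.1, the right side has $\ell_1$ norm at most $2k\sqrt n$.

Let $\delta=(\epsilon/(6k\sqrt n))^{1/2}$, and expand $f=T_1f$ to first order around $\rho=1-\delta$. Taylor's theorem gives $\|f-g\|_1\le\delta^2k\sqrt n=\epsilon/6$, where
$$g=\sum_Aw(|A|)\hat f(A)\chi_A,\qquad w(s)=(1-\delta)^s+s\delta(1-\delta)^{s-1}.$$
Here $w(s)=\Pr[\mathrm{Bin}(s,\delta)\le1]\le\min\{1,2e^{-\delta s/2}\}$. So discarding the terms of degree above $\Delta=\lceil(2/\delta)\ln(12k/\epsilon)\rceil=O(d\log n)$ changes $g$ by at most $\epsilon/6$ in $\ell_2$.

At most $(n+1)^\Delta$ coefficients remain. Empirical averages over $O((n+1)^\Delta k^2/\epsilon^2)$ random points estimate them with total $\ell_2$ error at most $\epsilon/6$, with probability at least $0.9$. The resulting polynomial is within $\epsilon/2$ of $f$ in $\ell_1$. Rounding it to the nearest integer gives a hypothesis within distance $\epsilon$. ∎

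The next lemma follows from the junta theorem of [FV16], as shown in Appendix A.1.

**Lemma 3.2.** *There is a $\mathrm{poly}(n,k,1/\epsilon)$-time procedure that, given queries to $f:2^{[n]}\to\{0,\dots,k\}$, either fails or fixes all but $O(k\log(k/\epsilon))$ variables to obtain a function $f'$. If $f$ is submodular, then with probability at least $0.9$ it does not fail and $\mathrm{dist}(f,f')\le\epsilon/4$.*

*Proof of Corollary 1.3.* For the upper bound, apply Theorem 1.2 to the submodular function $f'$ with error $\epsilon/2$.

For the lower bound, apply Theorem 1.2 on $n'=\lfloor k^{6/7}\epsilon^{-2/7}\rfloor$ of the variables. The assumption on $\epsilon$ ensures $n'\log n'\le k$, and $d(n',k,\epsilon)=\Theta(k^{5/7}\epsilon^{-4/7})$. ∎

## 4 Testing submodularity over a bounded range

This section proves Theorem 1.4. The four-slice layout, the addresses and the propagation argument below are due to Palit and Yoshida [PY26], who build on [SV14].

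Let $m$ be large and even. An input consists of two bits $\tau\in\{0,1\}^2$ and subsets $X,Y$ of two disjoint ground sets. Each ground set has $m$ blocks of $m$ elements. Let $\pi(X)\in\{0,1\}^m$ list the parities of $X$ in the blocks.

Call $X$ *central* if $\big||X|-m^2/2\big|\le m$, and *balanced* if it has between $m/3$ and $2m/3$ elements in every block. The same notation applies to $Y$. At least a $3/4-o(1)$ fraction of sets are both central and balanced.

Give the central sets independent uniform strings $\phi(X),\psi(Y)\in\{0,1\}^m$. Let $\theta,\theta':\{0,1\}^{2m}\to\{0,1\}$ be uniformly random tables. In the **YES** distribution, $\theta'=\theta$. In the **NO** distribution, the tables are independent. For central sets, put
$$\alpha(X)=\theta(\pi(X),\phi(X)),\qquad\beta(Y)=\theta'(\psi(Y),\pi(Y)).$$
The arguments of the tables are the *addresses* of $X$ and $Y$. For non-central sets, put $\phi=\psi=0^m$, $\alpha=0$ and $\beta=1$.

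Define an integer sequence $\kappa$ by $\kappa(0)=\kappa(1)=0$ and
$$\kappa(s+1)-2\kappa(s)+\kappa(s-1)=\mathbf 1\big[|s-m^2/2|\le m+1\big].$$
Its increments lie in $[0,2m+3]$. Writing $X_i$ for the part of $X$ in block $i$, let
$$R(X,Y)=-\sum_i|X_i|^2-2|X||Y|-2(m+1)\kappa(|Y|).$$
For a large integer constant $C$, let $\Lambda=Cm^2(|X|+|Y|)$. The four slices of our function $f$ are
$$\begin{aligned}
f_{00}&=R(X,Y),& f_{01}&=R(X,Y)+|\pi(X)\oplus\psi(Y)|+\beta(Y)-\Lambda,\\
f_{10}&=R(Y,X)-\Lambda,& f_{11}&=R(Y,X)-|\phi(X)\oplus\pi(Y)|+\alpha(X)-2\Lambda .
\end{aligned}$$
After a fixed shift, $f$ takes values in $\{0,\dots,O(m^4)\}$.

**Lemma 4.1.** *Every YES function is submodular.*

*Proof.* Consider a square inside slice $01$.

- If its directions lie in different blocks of $X$, its slack is $0$.
- If they lie in the same block of $X$, or one lies in $X$ and one in $Y$, then $R$ contributes $2$ and the other terms contribute at least $-2$.
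- If both lie in $Y$, the terms other than $R$ contribute $0$ unless some corner is central. In that case they contribute at least $-2(m+1)$, while $R$ contributes $2(m+1)$.

Slice $11$ is symmetric, and $R$ itself is submodular. So all four slices are submodular.

Adding an element to $X$ or $Y$ changes each term other than $\Lambda$ by $O(m^2)$. Hence, for large $C$, squares with exactly one direction in $\tau$ have nonnegative slack. The square with both directions in $\tau$ has slack
$$|\pi(X)\oplus\psi(Y)|+|\phi(X)\oplus\pi(Y)|+\beta(Y)-\alpha(X). \tag{5}$$
This is negative exactly when $X$ and $Y$ are central and share an address at which $\theta=1$ and $\theta'=0$. That cannot happen if $\theta=\theta'$. ∎

To analyze NO functions, we use random moves that act independently on the blocks:

- $X^+$ adds a uniformly random missing element to each block with probability $1/2$.
- $X^-$ deletes a uniformly random present element from each block with probability $1/2$.
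- $X^\pm$ makes either such an addition or such a deletion in each block, each with probability $1/2$.

Let $P_1(X,\cdot)$, $P_2(X,\cdot)$ and $P_3(X,\cdot)$ be the distributions of $X^+$, $X^-$ and $(X^\pm)^+$.

**Proposition 4.2.** *Let $g$ be submodular on every subcube with at most one free coordinate per block. If $X$ is balanced and $g(X)\ne0$, then $p_1+p_2+p_3\ge1/2$, where $p_i=\Pr_{W\sim P_i(X,\cdot)}[g(W)\ne0]$.*

*Proof.* A submodular function that is positive at the bottom of a cube is nonzero on at least half of the cube [SV14]. To see this, pick a direction. If the function is also positive at the bottom's neighbor in that direction, apply induction to both halves. Otherwise it strictly decreases along every edge in that direction, so each such edge has a nonzero endpoint.

If $g(X)>0$, condition on the candidate element in each block. The fact above then gives $p_1\ge1/2$.

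Suppose $g(X)<0$. The sets $X\cup X^\pm$ and $X\cap X^\pm$ are distributed as $X^+$ and $X^-$. If $g$ vanishes at both, submodularity gives $g(X^\pm)>0$. Hence $p_3\ge(1-p_1-p_2)/2$. ∎

**Lemma 4.3.** *The expected distance of a NO function from submodularity is $\Omega(1)$.*

*Proof.* Let $N=2^{m^2}$, and let $V$ be the set of pairs $(X,Y)$ of balanced sets for which (5) is negative. A pair of central balanced sets lies in $V$ with probability $4^{-m}/4$. Thus $\mathbb E[4^m|V|/N^2]\ge1/8$. For $i=1,2,3$, define
$$\rho_i(W,Y)=4^m\sum_{X:(X,Y)\in V}P_i(X,W).$$
We verify the following estimate in Appendix A.2.

**Claim 4.4.** *$\mathbb E[\rho_i(W,Y)^2]=O(1)$, where the expectation is over $f$ and uniform $W,Y$.*

Let $G$ be a submodular function nearest to $f$, and let $D=\mathrm{dist}(f,G)$. Let $E_\tau$ be the set of pairs on which $G_\tau\ne f_\tau$. Each $E_\tau$ has density at most $4D$, and every pair in $V$ belongs to some $E_\tau$.

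Take $\tau\in\{00,01\}$. For fixed $Y$, the function $f_\tau(\cdot,Y)$ is a sum of functions of single blocks. So Proposition 4.2 applies to $g=G_\tau(\cdot,Y)-f_\tau(\cdot,Y)$. Summing it over $V\cap E_\tau$ gives
$$4^m|V\cap E_\tau|/N^2\le2\sum_{i=1}^3\mathbb E_{W,Y}\big[\rho_i(W,Y)\mathbf 1_{E_\tau}(W,Y)\big].$$
By Cauchy–Schwarz and Claim 4.4, the expectation of the right side over $f$ is $O(\sqrt{\mathbb ED})$. Exchanging the roles of $X$ and $Y$ gives the same bound for $\tau\in\{10,11\}$. Hence $1/8\le O(\sqrt{\mathbb ED})$. ∎

*Proof of Theorem 1.4.* By Lemma 4.3, there is a constant $\epsilon_1>0$ such that a NO function is $\epsilon_1$-far from submodular with probability at least $\epsilon_1$. A constant number of repetitions of an $\epsilon_1$-tester therefore distinguishes YES from NO with constant advantage.

Consider an algorithm making $q$ queries. When it first uses a set $X$, reveal $\phi(X)$ and then $\alpha(X)$. Do the same for $Y$. Until some revealed central $X$ and $Y$ share an address, the two tables are read at disjoint locations. Up to that moment, the view has the same distribution under YES and NO.

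Each fresh string creates a shared address with probability at most $q2^{-m}$. So the advantage is at most $2q^22^{-m}$, and $q=\Omega(2^{m/2})$. Take $m=\Theta(\min\{k^{1/4},\sqrt n\})$ and add irrelevant variables. This preserves both submodularity and the distance from it.

For the upper bound, run the procedure of Lemma 3.2 and reject if it fails. Estimate $\mathrm{dist}(f,f')$ to within $\epsilon/8$, and reject if the estimate exceeds $3\epsilon/8$. Otherwise, run the tester of [SV14] on $f'$ with parameter $\epsilon/2$. Amplify the last two steps to error probability $0.01$.

A submodular $f$ passes with probability at least $2/3$. If $f$ is $\epsilon$-far, then either $\mathrm{dist}(f,f')>\epsilon/2$ or $f'$ is $\epsilon/2$-far, so $f$ is rejected with probability at least $2/3$. Since $f'$ has $O(k\log(k/\epsilon))$ variables, the last step takes $2^{\tilde O(\sqrt k)}$ queries. ∎

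## A Deferred proofs from Sections 3 and 4

### A.1 Proof of Lemma 3.2

We use Corollary 3.8 of [FV16]: for $0<\eta<1/2$, every submodular $f:2^{[n]}\to\{0,\dots,k\}$ is within distance $\eta$ of a function of at most $J(\eta)=O(k\log(k/\eta))$ variables.

Let $\eta=\epsilon/300$ and $\xi=\eta/J(\eta)$. Estimate each influence $\Pr[\partial_if\ne0]$ to within $\xi/4$, with total failure probability $0.01$. Let $I$ be the set of variables whose estimate is at least $3\xi/4$. Fail if $|I|>J(\xi/5)=O(k\log(k/\epsilon))$. Otherwise, fix the variables outside $I$ uniformly at random.

Suppose that $f$ is submodular and the estimates are accurate. Variables outside a junta at distance $\xi/5$ from $f$ have influence at most $2\xi/5$, so they are not in $I$. Hence the procedure does not fail.

Let $A$ be the variable set of a junta at distance $\eta$ from $f$, with $|A|\le J(\eta)$. Resampling the variables outside $A\cup I$ changes $f$ with probability at most $2\eta$. Resampling those in $A\setminus I$ changes it with probability at most $|A|\xi\le\eta$. Thus $\mathbb E\,\mathrm{dist}(f,f')\le3\eta$. By Markov's inequality, $\mathrm{dist}(f,f')\le\epsilon/4$ with probability at least $0.96$. ∎

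### A.2 Proof of Claim 4.4

Fix $Y$ and $\psi(Y)$. Let $\mathcal X$ be the family of balanced $X$ with $\pi(X)=\psi(Y)$, so $|\mathcal X|\le2^{-m}N$. A pair $(X,Y)$ can lie in $V$ only if $X\in\mathcal X$ is central and $\phi(X)=\pi(Y)$. For central $X$, these events are independent and have probability $2^{-m}$. Therefore
$$\mathbb E[\rho_i(W,Y)^2]\le\Big(2^m\sum_{X\in\mathcal X}P_i(X,W)\Big)^2+8^m\sum_{X\in\mathcal X}P_i(X,W)^2 .$$

*The second term.* In one block, two independent executions of a move agree with probability at most $1/4+O(1/m)$. So $\sum_WP_i(X,W)^2=O(4^{-m})$, and the second term averages to $O(1)$ over $W$.

*The first term.* The expression in parentheses factors as $\prod_jr_j(W_j)$. Here $r_j(w)$ is twice the sum of the one-block transition probabilities into $w$ from balanced sets of the required parity. In particular, $\mathbb E_wr_j(w)\le1$.

For a set $w$ of size $s$, the probabilities of reaching $w$ by one random addition sum to $s/(m-s+1)$. For one random deletion, they sum to $(m-s)/(s+1)$. Each move combines at most two such steps, and a final fair coin determines the parity. Hence
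$$r_j(w)=1+O\big((|s-m/2|+1)/m\big)$$
whenever $|s-m/2|\le m/7$. For other $s$ we have $r_j(w)=O(1)$, since all moves start at balanced sets, so the same estimate holds there too.

It follows that $\mathbb E\,r_j^2\le1+\mathbb E(r_j-1)^2=1+O(1/m)$. The product of these expectations over the $m$ blocks is $O(1)$. ∎
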